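# Graph Feedback Bandits on Similar Arms: When Similarity Depends on the User

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits in which pulling an arm also reveals the reward of every arm whose mean is within $\epsilon$ of its own. Earlier work on this model keeps the means fixed. We let each round bring a new user with a new vector of means, and the learner sees only the neighborhood of the pulled arm. The reward noise then decides whether side observations help.

With $K$ arms and Gaussian rewards, we show that the minimax regret is $\min\{\sqrt{KT},\,T^{1-\Theta(1/\log\log T)}\}$ for fixed $\epsilon$ and $\log K\le T^{1/4}$. With Bernoulli rewards it is $\Theta(\min\{\sqrt{KT},T\})$, the same as without side observations. For arbitrary noise of magnitude at most $b$, it jumps from $\tilde O(\sqrt T)$ to $\Theta(\min\{\sqrt{KT},T\})$ at $b=\epsilon/2$. In the ballooning setting, where one arm arrives per round, Bernoulli rewards force linear regret. Gaussian rewards allow sublinear regret, but not $O(T^a)$ for any $a<1$.

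## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses one of $K$ arms and collects its reward. Over $T$ rounds the worst-case regret is of order $\sqrt{KT}$, so little can be learned when there are as many arms as rounds. Side observations can remove this obstacle. They are described by a graph on the arms, in which a pull reveals the rewards of all neighbors (Mannor and Shamir, 2011).

Qi, Guo, Zhu and Zhang (2025) let the means themselves define the graph: two arms are adjacent when their means differ by less than $\epsilon$. They obtain regret $\tilde O(\sqrt T)$ for a fixed set of arms, even when the graph is not given. They also treat the *ballooning* setting, in which arms keep arriving. Their analysis covers Bernoulli and Gaussian rewards alike.

The applications behind that model are music recommendation and clinical trials. In both, each round serves a different person, and two treatments that act alike on one patient need not act alike on the next. This leads to our question:

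> *Do similar arms still help when similarity is determined by the means of the current user?*

If each user's graph is revealed, the answer is yes, by standard methods. Otherwise side observations suffer from selection bias, since an arm is seen only when it is about as good as the pulled arm. For general hidden graphs, Cohen, Hazan and Koren (2016) showed that such bias can make side observations useless. Their graphs are not similarity graphs, however. To our knowledge, the best previous guarantee for our problem is the $O(\sqrt{KT})$ obtained by ignoring side observations.

Write $\Lambda:=\log(\epsilon^{-1}\log T)$. We make the following contributions.

1. We give an algorithm, Deconvolution-EXP3, with regret $O(T^{1-c/\Lambda}+T^{3/4}\sqrt{\log K})$ for every known additive subGaussian noise. This is sublinear even when $K$ is much larger than $T$.

2. For Gaussian rewards we prove the lower bound $\Omega(\min\{\sqrt{KT},T^{1-C/\Lambda}\})$. The constants $c$ and $C$ are universal, so the saving in the exponent has order exactly $1/\Lambda$, in both $T$ and $\epsilon$.

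3. For Bernoulli rewards we prove that side observations do not improve the minimax rate. For arbitrary noise bounded by $b$, they give $\tilde O(\sqrt T)$ regret if $b<\epsilon/2$ and no improvement if $b>\epsilon/2$.

4. We extend all of these results to the ballooning setting.

Our lower bounds use i.i.d. users and graphs of independence number at most five. Our upper bounds hold for every sequence of users. Table 1 collects the results.

**Table 1.** Minimax regret. The Gaussian row holds up to constant factors, for $\log K\le T^{1/4}$. For $b>\epsilon/2$ the constants depend on $b/\epsilon$.

| Rewards | Graph | $K$ fixed arms | Ballooning |
|---|---|---|---|
| Any of those below | revealed | $\tilde O(\sqrt{T/\epsilon})$ | $\tilde O(\sqrt{T/\epsilon})$ |
| Noise bounded by $b<\epsilon/2$ | hidden | $\tilde O(\sqrt{T/(\epsilon-2b)})$ | $\tilde O(\sqrt{T/(\epsilon-2b)})$ |
| Gaussian | hidden | $\min\{\sqrt{KT},T^{1-\Theta(1/\Lambda)}\}$ | $T^{1-\Theta(1/\Lambda)}$ |
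| Bernoulli, or noise bounded by $b>\epsilon/2$ | hidden | $\Theta(\min\{\sqrt{KT},T\})$ | $\Theta(T)$ |

## 2 Related Works

Feedback graphs originate with Mannor and Shamir (2011). If each graph is revealed after its round and has independence number at most $\alpha$, regret $\tilde O(\sqrt{\alpha T})$ is attainable (Kocák et al., 2014; Alon et al., 2017). These algorithms divide each observation by its probability, which cannot be computed from one neighborhood.

Apart from Qi et al. (2025), the closest work is Cohen et al. (2016). For hidden graphs they prove $\tilde O(\sqrt{\alpha T})$ regret when the losses are i.i.d. and independent of the graphs. That independence fails here, even for i.i.d. users. They also prove an $\Omega(\sqrt{KT})$ lower bound for $T\ge K^2$, using random directed graphs correlated with the best arm's loss. We borrow their idea of hiding a good arm by selection bias. We need a different construction, because our environment chooses only the reward laws, and their means then force the graph.

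Xu et al. (2018) use a fixed $\epsilon$-similarity graph as side information, without side observations. Eldowa et al. (2026) study adversarial losses that respect a fixed similarity tree. Kocák et al. (2016) consider noisy side observations, and Mahrooghi et al. (2024) consider rewards that are missing not at random. Ballooning bandits were introduced by Ghalme et al. (2021).

Our main statistical tools are unbiased estimation of polynomials and moment matching. This pairing comes from functional estimation (Lepski et al., 1999; Cai and Low, 2011). We also use Landau's classical polynomial kernel, the regularized denominators of Kocák et al. (2014), and the update of Freund et al. (1997) for arms that are not always available.

## 3 Problem Formulation

### 3.1 Similar Arms with Changing Users

Throughout, $K\ge2$, $T\ge3$ and $0<\epsilon\le1/10$. Let $K(t)$ be the set of arms available in round $t$. With a fixed set of arms, $K(t)=\{1,\dots,K\}$.

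Before play, the environment chooses a reward law for each round $t$ and arm $j$, with mean $\mu_t(j)\in[0,1]$. Given these laws, the rewards $X_t(j)$ are independent. The graph $G_t$ has neighborhoods
$$N_t(i):=\{j\in K(t):|\mu_t(j)-\mu_t(i)|<\epsilon\}.$$
The learner pulls $i_t\in K(t)$ and observes only $\{(j,X_t(j)):j\in N_t(i_t)\}$. The regret of a policy $\pi$ is
$$R_T(\pi):=\max_j\ \mathbb E\sum_{t:\,j\in K(t)}\big(\mu_t(j)-\mu_t(i_t)\big).\tag{1}$$
For fixed arms whose laws do not depend on $t$, this is the stationary model of Qi et al. (2025).

We consider three reward models.

- **Additive noise:** $X_t(j)-\mu_t(j)$ has the law of a known variable $\xi$ with $\mathbb Ee^{s\xi}\le e^{s^2/8}$ for all real $s$. *Gaussian rewards* means $\xi\sim\mathcal N(0,1/4)$.
- **Bernoulli rewards:** $X_t(j)\sim\mathrm{Ber}(\mu_t(j))$.
- **$b$-bounded noise**, for $b\le1/2$: any law with $|X_t(j)-\mu_t(j)|\le b$ is allowed.

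The learner knows $\epsilon$, $T$ and the model. The minimax regret $R_T^*$ is the infimum over policies of the supremum of (1) over environments in the model.

### 3.2 The Ballooning Setting

Here $K(t)=\{1,\dots,t\}$ and $K=T$. Definition (1) compares the learner with each arm from that arm's arrival onward. With changing users, competing with the best arm of each round is impossible even under full information.

### 3.3 Notations

| Symbol | Description |
|---|---|
| $\Lambda$ | $\log(\epsilon^{-1}\log T)$ |
| $c,C$ | positive universal constants |
| $x_+$ | $\max\{x,0\}$ |
| $p(S)$ | $\sum_{j\in S}p(j)$ |
| $\lVert \nu\rVert_f^2$ | $\int(d\nu/df)^2\,df$, for a signed measure $\nu$ and a probability measure $f$ |
| $\lVert F\rVert_1$ | sum of the absolute coefficients of a polynomial $F$ |

## 4 Environments with a Fixed Set of Arms

We start with a property of the graph, then prove the lower bounds, and then give two algorithms. The property rests on the split of a neighborhood into two cliques, which Qi et al. also use.

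**Proposition 1.** *Fix a round, a set $L$ of arms and positive weights $p$. For every arm $j$,*
$$\sum_{i\in N(j)\cap L}\frac{p(i)}{p(N(i)\cap L)}\le2.$$

*Proof.* Split $N(j)\cap L$ according to whether $\mu(i)\ge\mu(j)$. Each part $S$ is a clique, so $p(N(i)\cap L)\ge p(S)$ for $i\in S$. Hence each part contributes at most one. ∎

### 4.1 Lower Bounds

For $0<w\le\epsilon/3$, consider the intervals
$$I_1=(0,w),\quad I_2=(2w,3w),\quad I_3=(\epsilon+w,\epsilon+2w),\quad I_4=(\epsilon+3w,\epsilon+4w).$$
A point of $I_g$ and a point of $I_{g'}$ are at distance less than $\epsilon$ exactly when $|g-g'|\le1$. The four intervals therefore form a path.

We use two copies of this path, indexed by $s\in\{-1,+1\}$. Put $a_{-1}=1/5$, $a_{+1}=8/15$ and $I_{s,g}=a_s+I_g$. Both copies lie in $(1/5,4/5)$, and no edge joins them. Their midpoints $x_s=a_s+\epsilon/2+2w$ differ by $1/3$.

The construction needs a signed mixture of reward laws from each interval, such that the four mixtures in a copy look alike.

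**Definition 1 (disguise).** A $(B,\Gamma,\zeta)$-disguise consists, for each $(s,g)$, of allowed laws $Q_{s,g,0},\dots,Q_{s,g,d}$ with means in $I_{s,g}$ and real weights $\omega_{s,g,r}$. Writing
$$f_{s,g}=\frac1{d+1}\sum_rQ_{s,g,r},\qquad \nu_{s,g}=\sum_r\omega_{s,g,r}Q_{s,g,r},$$
we require the following for all $s,g,g',r$:

- (D1) $\nu_{s,g}$ has total mass $1$ and first moment $x_s$, and $|\omega_{s,g,r}|\le B/(d+1)$.
- (D2) $\|\nu_{s,g}\|^2_{f_{s,g}}\le\Gamma$.
- (D3) $\|\nu_{s,g}-\nu_{s,g'}\|^2_{f_{s,g}}\le\zeta$.

**Lemma 1.** *If the reward model admits a $(B,\Gamma,\zeta)$-disguise, then $R_T^*\ge\Delta T/192$, where*
$$\Delta=\min\Big\{\frac1{2B},\ \frac1{4\sqrt{\Gamma T/K+\zeta T}}\Big\}.$$

*Proof.* **The users.** Each round is generated independently. First draw a fair bit $\theta$. Each *ordinary* arm then independently draws a uniform label $(s,g,r)$ and receives the law $Q_{s,g,r}$. We call $(s,g)$ its group.

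There is one exception: if $\theta=0$, arms with $g=4$ receive a fixed allowed law of mean $0$. Thus each path has three groups when $\theta=0$ and four when $\theta=1$. The graph is determined by $\theta$ and the groups, and its independence number is at most five.

Define two sign patterns on $g=1,\dots,4$:
$$\chi_0=(1,-1,1,0),\qquad\chi_1=(0,0,-1,1).$$
Under $\mathbb P_0$ all arms are ordinary. Under $\mathbb P_k$, arm $k$ instead draws the label $(s,g,r)$ with probability
$$\frac18\Big(\frac1{d+1}+\Delta\,s\,\chi_\theta(g)\,\omega_{s,g,r}\Big).$$
By (D1), these numbers sum to one, and each is at least half the ordinary probability. Since $\chi_0(4)=0$, the expected mean of arm $k$ exceeds that of an ordinary arm by
$$\frac\Delta{16}(x_{+1}-x_{-1})\sum_{\theta,g}\chi_\theta(g)=\frac\Delta{48}.\tag{2}$$

We now bound the information gained in one round. We use that $\mathrm{KL}(P,P')\le\|P-P'\|_{P'}^2\le2\|P-P'\|_P^2$ whenever $P'\ge P/2$ and the two laws are equivalent.

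**Pulling arm $k$.** Reveal $\theta$ and the group and reward of every arm. Given $\theta$, only the group and reward of arm $k$ change in law. On group $(s,g)$ the change is $\Delta s\chi_\theta(g)\nu_{s,g}/8$. By (D2), the divergence is at most $2\cdot8\cdot\Delta^2\Gamma/8=2\Delta^2\Gamma$.

**Pulling an arm $i\ne k$.** Let $Z$ consist of the group $(s,g)$ of $i$, the observation with arm $k$ deleted, and also $\theta$ if $g\ne2$. The law of $Z$ is the same under $\mathbb P_0$ and $\mathbb P_k$. When $g=2$, the visible groups and their reward laws do not depend on $\theta$, so $\theta$ remains a fair bit given $Z$.

Let $Y$ be the reward of $k$ if it is observed, and a blank otherwise. Given $Z$, passing from $\mathbb P_0$ to $\mathbb P_k$ changes the law of $Y$ on $\mathbb R$ by $\Delta s/8$ times the last column below. We omit the index $s$.

| $g$ | $\theta$ | Visible groups | Change |
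|---|---|---|---|
| 1 | 0 | 1, 2 | $\nu_1-\nu_2$ |
| 1 | 1 | 1, 2 | $0$ |
| 2 | hidden | 1, 2, 3 | $\frac12(\nu_1-\nu_2+\nu_3)-\frac12\nu_3=\frac12(\nu_1-\nu_2)$ |
| 3 | 0 | 2, 3 | $\nu_3-\nu_2$ |
| 3 | 1 | 2, 3, 4 | $\nu_4-\nu_3$ |
| 4 | 0 | those of mean 0 | $0$ |
| 4 | 1 | 3, 4 | $\nu_4-\nu_3$ |

Every change has total mass zero, so the probability of a blank is unchanged. In each nonzero row, the law of $Y$ under $\mathbb P_0$ is at least $f_{s,g'}/8$ for every visible $g'$. By (D3), the divergence is at most $\Delta^2\zeta/4$.

**Averaging over $k$.** We finish as in Auer et al. (2002). Let $T_k$ count the pulls of arm $k$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_k)\le2\Delta^2(\Gamma\,\mathbb E_0T_k+\zeta T)$ for the laws of the learner's history. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_k\mathbb E_kT_k\le\frac TK+T\Delta\sqrt{\Gamma T/K+\zeta T}\le\frac{3T}4.$$
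The choice $i_t$ is independent of the user of round $t$. So by (2), for some $k$, the expected regret against arm $k$ under $\mathbb P_k$ is at least $(\Delta/48)(T/4)$. Some fixed sequence of users gives at least this much regret. ∎

**Theorem 1.** *The following lower bounds hold.*

1. *For Gaussian rewards, $R_T^*\ge c\min\{\sqrt{KT},\,T^{1-26/\Lambda}\}$.*
2. *For Bernoulli rewards, $R_T^*\ge c\min\{\sqrt{KT},\,T\}$.*
3. *For $b$-bounded noise with $b>\epsilon/2$, $R_T^*\ge c\min\{\sqrt{\rho KT},\,\rho T\}$, where $\rho=\min\{1,2b/\epsilon-1\}$.*

*Proof Sketch.* In the last two models there are exact disguises, with $\zeta=0$. For Gaussian rewards, polynomial extrapolation from $I_{s,g}$ to $x_s$ matches $d$ moments at the price $B=40^d$. The remaining discrepancy is of order $B^2(5\epsilon)^{2d}/d!$, so it suffices to take $d$ of order $\log T/\Lambda$. The full proof is in Appendix B.1. ∎

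### 4.2 Binned-EXP3

Both of our algorithms use the following form of exponential weights. They differ in their loss estimates.

> **Algorithm 1: Exponential weights**
>
> **Input:** horizon $T$, second-moment bound $V$.
>
> Set $\lambda=\sqrt{\log K/(2VT)}$ and $W_1(j)=1$ for all $j$. For $t=1,\dots,T$:
>
> 1. Let $p_t(j)\propto W_t(j)$ on $K(t)$, and pull $i_t\sim p_t$.
> 2. Form estimates $\hat\ell_t(j)$ for $j\in K(t)$, and put $\tilde\ell_t(j)=\max\{\hat\ell_t(j),-1/\lambda\}$.
> 3. Let $Z_t=\sum_jp_t(j)e^{-\lambda\tilde\ell_t(j)}$.
> 4. Set $W_{t+1}(j)=W_t(j)e^{-\lambda\tilde\ell_t(j)}/Z_t$ for $j\in K(t)$. Keep the other weights.

Let $\mathbb E_t$ denote expectation given the history before round $t$. The next lemma is proved in Appendix B.2.

**Lemma 2.** *Let $\ell_t(j)=a-\mu_t(j)$ for a constant $a$, and let $\beta\ge0$. Suppose that for all $t$ and $j\in K(t)$:*

- *(a) $\mathbb E_t\hat\ell_t(j)\le\ell_t(j)+\beta$;*
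- *(b) $\mathbb E_t\langle p_t,\hat\ell_t\rangle\ge\langle p_t,\ell_t\rangle-\beta$;*
- *(c) $\mathbb E_t\langle p_t,\hat\ell_t^2\rangle\le V$ and $\mathbb E_t[(-\hat\ell_t(j))_+^2]\le V$.*

*Then Algorithm 1 has regret at most $2\beta T+3\sqrt{VT\log K}$.*

Suppose the noise is bounded by $b<\epsilon/2$. Cover $[-b,1+b]$ by disjoint half-open bins of width $\epsilon-2b$. At most $1.1/(\epsilon-2b)$ bins are needed. Let $A_t(j)$ be the set of available arms whose reward falls in the same bin as $X_t(j)$.

Two arms in one bin have means less than $(\epsilon-2b)+2b=\epsilon$ apart. Hence the learner observes all of $A_t(i_t)$. Binned-EXP3 is Algorithm 1 with $V=2/(\epsilon-2b)$ and
$$\hat\ell_t(j)=\frac{(1+b-X_t(j))\,\mathbf 1\{j\in A_t(i_t)\}}{p_t(A_t(i_t))}.$$

**Theorem 2.** *For $b$-bounded noise with $b<\epsilon/2$, the regret of Binned-EXP3 is at most $5\sqrt{T\log K/(\epsilon-2b)}$.*

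*Proof.* Given the rewards of round $t$, the estimate is nonnegative and has mean $1+b-X_t(j)$. Each bin contributes at most $(1+2b)^2\le1.21$ to the expectation of $\langle p_t,\hat\ell_t^2\rangle$. Apply Lemma 2 with $a=1+b$ and $\beta=0$. ∎

**Remark 1.** If $G_t$ is revealed after round $t$, the estimator of Alon et al. (2017) works in all three models after clipping. Take $a=1+\sqrt{\log T}$ and
$$\hat\ell_t(j)=\frac{(a-X_t(j))_+\mathbf 1\{j\in N_t(i_t)\}}{p_t(N_t(j))}.$$
Since $G_t$ is covered by at most $1+1/\epsilon$ cliques, Lemma 2 applies with $\beta=1/T$ and $V=O(\epsilon^{-1}\log T)$. This gives the first row of Table 1.

### 4.3 Deconvolution-EXP3

With larger noise, arms with equal rewards need not be neighbors. We would like to bin the means instead, but each mean is sampled at most once. We therefore replace the bins by polynomial bumps. Under additive noise, a polynomial $F$ of the mean has an unbiased estimate $F^\sharp(X)$ from one sample (Lemma 4 in Appendix A).

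Fix an integer $d\ge1$ and define
$$P(u)=\gamma_d\Big(1-\frac{u^2}{25\epsilon^2}\Big)^d,\qquad\kappa(u)=P(u)\mathbf 1\{|u|\le5\epsilon\},$$
where $\gamma_d$ makes $\int\kappa=1$. For $z\in J:=[-1/2,3/2]$, let
$$F_z(y)=P(y-z),\qquad H_z(y)=(1-y)P(y-z).$$
The remaining parameters are
$$n=2d+1,\quad M=6(4n^2/\epsilon)^n,\quad\eta=e^{-d/300},\quad h=M^{-16},\quad V=2M^{16}.$$

Two difficulties remain. First, we must divide by the probability mass under a bump, and this mass is itself estimated from noisy rewards. We use only *light* arms, of probability below $h$, so that the noise averages out. The other arms are pulled often enough to be estimated directly. Second, $P$ is very large outside the support of $\kappa$. We therefore use a bump only when its center is near the average observed reward.

> **Algorithm 2: Deconvolution-EXP3**
>
> Run Algorithm 1 with the following estimates. Omit the index $t$ and write $i=i_t$.
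>
> 1. Let $L=\{j\in K(t):p(j)<h\}$. Initialize all estimates to $0$.
> 2. If $i\notin L$, set $\hat\ell(i)=(1-X(i))/p(i)$ and return.
> 3. Let $S_i=N(i)\cap L$ and $q_i=p(S_i)$. If $q_i<\eta\epsilon$, return.
> 4. Draw $z$ uniformly from $J$.
> 5. For each $j\in S_i\setminus\{i\}$, let $S_{ij}=S_i\setminus\{i,j\}$ and compute
> $$\hat x_{ij}=\frac{\sum_{l\in S_{ij}}p(l)X(l)}{p(S_{ij})},\qquad\hat m_{ij}(z)=\sum_{l\in S_{ij}}p(l)F_z^\sharp(X(l)),$$
> $$U_{ij}(z)=\frac{\mathbf 1\{|\hat x_{ij}-z|\le2\epsilon\}}{\hat m_{ij}(z)_++\eta q_i/\epsilon},\qquad\hat\ell(j)=2F_z^\sharp(X(i))\,H_z^\sharp(X(j))\,U_{ij}(z).$$

**Regret Analysis of Deconvolution-EXP3.** The following lemma is the main step.

**Lemma 3.** *Under additive noise, these estimates satisfy the conditions of Lemma 2 with $a=1$, $\beta=28\eta$ and $V=2M^{16}$.*

**Theorem 3.** *Under additive noise, Deconvolution-EXP3 with $d=\lfloor\log T/(192\Lambda)\rfloor$ satisfies*
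$$R_T\le57\,T^{1-c/\Lambda}+5\,T^{3/4}\sqrt{\log K}.$$
*If $d=0$, every policy satisfies this bound.*

*Proof Sketch.* Almost all of the bump centered at $z$ lies within $\epsilon/2$ of $z$. The arms with means in that range form a clique, so each of them sees all the others and can estimate their mass. The resulting bias is $e^{-\Omega(d)}$, while the second moment is $(d/\epsilon)^{O(d)}$. Our choice of $d$ keeps the latter at $O(\sqrt T)$. Lemma 3 and Theorem 3 are proved in Appendices B.3 and B.4. ∎

Ignoring side observations gives regret $O(\sqrt{KT})$ in every model (Lemma 5). So parts 2 and 3 of Theorem 1 are tight, the latter for fixed $b/\epsilon$. For Gaussian rewards we obtain our main result.

**Corollary 1.** *For Gaussian rewards and $\log K\le T^{1/4}$,*
$$c\min\{\sqrt{KT},\,T^{1-C/\Lambda}\}\ \le\ R_T^*\ \le\ C\min\{\sqrt{KT},\,T^{1-c/\Lambda}\}.$$

**Remark 2.** Fix $\epsilon$ and let $T$ grow. If $K\le T^a$ for a fixed $a<1$, Gaussian side observations improve the minimax regret by at most a constant factor. They begin to help at $K=T^{1-\Theta(1/\log\log T)}$.

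## 5 Ballooning Environments

The ballooning setting has $K=T$, which lies beyond the transition in Remark 2. Here the reward model decides whether learning is possible at all.

**Theorem 4.** *In the ballooning setting with $T\ge6$:*

1. *For $b$-bounded noise with $b<\epsilon/2$, $R_T^*\le5\sqrt{T\log T/(\epsilon-2b)}$.*
2. *For additive noise, $R_T^*\le CT^{1-c/\Lambda}$. For Gaussian rewards, also $R_T^*\ge cT^{1-C/\Lambda}$.*
3. *For Bernoulli rewards, $R_T^*\ge cT$. For $b$-bounded noise with $b>\epsilon/2$, $R_T^*\ge c\rho T$, with $\rho$ as in Theorem 1.*

*Proof.* Lemmas 2 and 3 and Theorems 2 and 3 are proved for general sets $K(t)$. Setting $K=T$ gives the upper bounds.

For the lower bounds, let $T'=\lfloor T/2\rfloor$. In the proof of Lemma 1, take $k\in\{1,\dots,T'\}$ and perturb arm $k$ only during the last $T'$ rounds. All these candidates are available in those rounds. The earlier rounds contribute zero expected regret and zero divergence. The one-round bounds do not depend on the number of ordinary arms, and the candidates receive at most $T'$ pulls in total during the last $T'$ rounds.

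Hence Lemma 1 and Theorem 1 hold with $(K,T)$ replaced by $(T',T')$. This changes $T$ and $\Lambda$ by at most constant factors. ∎

## 6 Conclusion

When similarity depends on the user and the graph is hidden, the value of side observations depends on the reward noise. With as many arms as rounds, small bounded noise gives regret $\tilde O(\sqrt T)$, Gaussian noise gives $T^{1-\Theta(1/\log\log T)}$, and Bernoulli rewards give linear regret.

The constants in our two Gaussian exponents are far apart, and the upper bound is informative only at extremely large horizons. Deconvolution-EXP3 establishes the rate and is not intended for practical use. The sharp constant in the exponent remains open, as does the boundary case $b=\epsilon/2$.

## Appendix A: Facts and Lemmas

**Lemma 4.** *Under additive noise, every polynomial $F$ of degree at most $n$, where $n\ge1$, has a polynomial $F^\sharp$ such that for all $y\in[0,1]$,*
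$$\mathbb EF^\sharp(y+\xi)=F(y),\qquad\big(\mathbb EF^\sharp(y+\xi)^2\big)^{1/2}\le6(4n^2)^n\|F\|_1.$$

*Proof.* This is the classical Appell construction. Let $\psi(s)=\mathbb Ee^{s\xi}$. Since $\mathbb E\xi=0$, for complex $|s|\le1$ we have
$$|\psi(s)-1|\le\mathbb E[e^{|\xi|}-1-|\xi|]\le\mathbb E[e^\xi+e^{-\xi}-2]\le2(e^{1/8}-1)<\tfrac12.$$
By Cauchy's estimate, $1/\psi(s)=\sum_k\alpha_ks^k$ with $|\alpha_k|\le2$.

On polynomials, averaging over $\xi$ is the operator $\psi(d/dy)$. So $F^\sharp=\sum_{k\le n}\alpha_kF^{(k)}$ is unbiased. Moreover,
$$|F^\sharp(y+\xi)|\le2(n+1)n^n\|F\|_1(1+|\xi|)^n,$$
and $\mathbb E(1+|\xi|)^{2n}\le(2n)!\,\mathbb Ee^{1+|\xi|}\le9(2n)^{2n}$. The bound follows from $n+1\le2^n$. ∎

**Lemma 5.** *For a fixed set of arms, $R_T^*\le C\sqrt{KT}$ in all three reward models.*

*Proof.* For bounded rewards this is due to Audibert and Bubeck (2009). We add a truncation to cover unbounded noise. We may assume $K\le T$.

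Run mirror descent from the uniform distribution with potential $\Phi(p)=-2\sum_j\sqrt{p(j)}$ and rate $\lambda=T^{-1/2}$. Restrict it to distributions with all $p(j)\ge(KT)^{-1/2}$, and use the estimates
$$y_t(j)=\frac{\mathbf 1\{i_t=j\}}{p_t(j)}\max\Big\{1-X_t(j),-\frac{\sqrt{p_t(j)}}{2\lambda}\Big\}.$$
Since $\lambda y_t\sqrt{p_t}\ge-1/2$, the unprojected iterate $\tilde p_{t+1}=p_t/(1+\lambda y_t\sqrt{p_t})^2$ exists.

Let $D_\Phi$ be the Bregman divergence. The mirror descent inequality (Lattimore and Szepesvári, 2020, Theorem 28.4) gives, for every feasible $u$,
$$\sum_t\langle p_t-u,y_t\rangle\le\frac{\Phi(u)-\Phi(p_1)+\sum_tD_\Phi(p_t,\tilde p_{t+1})}\lambda\le\frac{2\sqrt K}\lambda+2\lambda\sum_{t,j}p_t(j)^{3/2}y_t(j)^2.$$
The right side has expectation $O(\sqrt{KT})$.

The truncation level has magnitude at least $(T/K)^{1/4}/2$, and $\mathbb E|1-X_t(j)|^3\le C$. So each estimate has bias $O(\sqrt{K/T})$. Finally, replacing the best arm by a feasible $u$ costs at most $\sqrt{K/T}$ per round. ∎

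## Appendix B: Detailed Proofs

### B.1 Proof of Theorem 1

We construct a disguise in each model and apply Lemma 1.

**Extrapolation weights.** For parts 1 and 2, take $w=\epsilon/3$ and $d\ge1$. Split $I_{s,g}$ into $d+1$ equal pieces, with midpoints $y_0,\dots,y_d$. Let $Q_{s,g,r}$ be the Gaussian or Bernoulli law of mean $y_r$. Use the Lagrange weights
$$\omega_{s,g,r}=\prod_{r'\ne r}\frac{x_s-y_{r'}}{y_r-y_{r'}}.$$
They satisfy
$$\sum_r\omega_{s,g,r}F(y_r)=F(x_s)\quad\text{whenever }\deg F\le d.\tag{3}$$
Since $|x_s-y_r|\le3.5w$ and $(d+1)^d/d!\le e^d$,
$$|\omega_{s,g,r}|\le\frac{(3.5(d+1))^d}{r!\,(d-r)!}\le\frac{(7(d+1))^d}{d!}\le20^d.$$
Thus (D1) holds with $B=40^d$.

**Gaussian rewards.** Let $\varphi_y$ be the density of $\mathcal N(y,1/4)$, and let $\bar y$ be the midpoint of $I_{s,g}$. By the arithmetic–geometric mean inequality,
$$f_{s,g}\ge e^{-2w^2}\varphi_{\bar y}\ge\varphi_{\bar y}/2.$$
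We have $\int\varphi_y\varphi_{y'}/\varphi_{\bar y}=e^{4(y-\bar y)(y'-\bar y)}$. Expanding the exponential gives, for any finite signed combination,
$$\Big\|\sum_ru_r\varphi_{y_r}\Big\|_{f_{s,g}}^2\le2\sum_{m\ge0}\frac1{m!}\Big(\sum_ru_r\,(2(y_r-\bar y))^m\Big)^2.\tag{4}$$

All nodes of copy $s$, and the point $x_s$, satisfy $|2(y-\bar y)|\le5\epsilon\le1/2$. Put $\delta=(5\epsilon)^{2d}/d!$, so that $\sum_{m>d}(5\epsilon)^{2m}/m!\le\delta/3$.

For $\nu_{s,g}-\nu_{s,g'}$, the terms of (4) with $m\le d$ vanish by (3), and the absolute weights sum to at most $2B$. For $\nu_{s,g}$, the terms of the series with $m\le d$ sum to at most $e^{1/4}$, and the absolute weights sum to at most $B$. So we may take
$$\zeta=3B^2\delta,\qquad\Gamma=3+B^2\delta.$$

Choose $d=\lceil7\log T/\Lambda\rceil$. Since $\epsilon\le1/10$,
$$\frac d{25e\epsilon^2}\ge\frac{70}{25e}\cdot\frac{e^\Lambda}\Lambda\ge e^{\Lambda/2}.$$
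Using $d!\ge(d/e)^d$, we get $\delta\le e^{-d\Lambda/2}\le1/T$. Therefore $\Gamma T/K+\zeta T\le3T/K+4B^2$, and Lemma 1 gives
$$R_T^*\ge c\min\{\sqrt{KT},T/B\}.$$
Finally, $B=40^d\le40\,T^{26/\Lambda}$.

**Bernoulli rewards.** Take $d=1$. Since $\mathrm{Ber}(y)$ is affine in $y$, (3) gives $\nu_{s,g}=\mathrm{Ber}(x_s)$ for every $g$. Each $f_{s,g}$ gives both outcomes probability at least $1/5$. This is a $(40,5,0)$-disguise.

**Bounded noise.** Take $w=\rho\epsilon/4$ and $d=1$. Every point of $I_{s,g}$ is within $\epsilon/2+2w\le\min\{b,\epsilon\}$ of $x_s$, and $x_s\notin I_{s,g}$.

Choose $y,y'\in I_{s,g}$ at distance $w/2$, with $y'$ between $y$ and $x_s$. Put $\tau=|y-y'|/|y-x_s|\in[\rho/8,1)$. With $\delta_y$ denoting a point mass, use
$$Q_{s,g,0}=\delta_y,\qquad Q_{s,g,1}=(1-\tau)\delta_y+\tau\delta_{x_s}.$$
These laws have means $y$ and $y'$, and their noise is bounded by $b$. The weights $(1-1/\tau,\,1/\tau)$ give $\nu_{s,g}=\delta_{x_s}$ for every $g$. Since $f_{s,g}(\{x_s\})=\tau/2$, this is a $(16/\rho,16/\rho,0)$-disguise. ∎

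### B.2 Proof of Lemma 2

The update preserves the total weight, so $W_{T+1}(j)\le K$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$,
$$\log Z_t\le-\lambda\langle p_t,\tilde\ell_t\rangle+\lambda^2\langle p_t,\tilde\ell_t^2\rangle.$$
Taking the logarithm of $W_{T+1}(j)$ gives
$$\sum_{t:\,j\in K(t)}\big(\langle p_t,\tilde\ell_t\rangle-\tilde\ell_t(j)\big)\le\frac{\log K}\lambda+\lambda\sum_t\langle p_t,\tilde\ell_t^2\rangle.$$
Coordinatewise, $\hat\ell_t\le\tilde\ell_t\le\hat\ell_t+\lambda(-\hat\ell_t)_+^2$ and $\tilde\ell_t^2\le\hat\ell_t^2$. Taking expectations and using (a)–(c) yields
$$R_T\le2\beta T+\frac{\log K}\lambda+2\lambda VT.$$
Substituting $\lambda$ completes the proof. ∎

### B.3 Proof of Lemma 3

Fix a round and condition on the past. Write $\mu_j$ for $\mu_t(j)$. Call $i\in L$ *usable* if $q_i\ge\eta\epsilon$.

**Step 1: preliminary bounds.** Since $\int_{-1}^1(1-v^2)^d\,dv\ge d^{-1/2}$, we have $\gamma_d\le\sqrt d/(5\epsilon)$. Using $\sqrt d\,e^{-d/300}\le8$,
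$$\kappa(u)\le\frac{\sqrt d}{5\epsilon}e^{-d/100}\le\frac{2\eta^2}\epsilon\ \text{ for }|u|\ge\frac\epsilon2,\qquad\int_{|u|\ge\epsilon/2}\kappa\le18\eta.\tag{5}$$
For $z\in J$, both $\|F_z\|_1$ and $\|H_z\|_1$ are at most $2\gamma_d(1+1/(4\epsilon^2))^d\le\epsilon^{-n}$. By Lemma 4, for every arm $l$,
$$\mathbb EF_z^\sharp(X(l))^2\le M^2,\qquad\mathbb EH_z^\sharp(X(l))^2\le M^2,\qquad|P(\mu_l-z)|\le M.$$
Also $M\ge\max\{1/\eta,1/\epsilon,100\}$. For usable $i$, it follows that $p(S_{ij})\ge\eta\epsilon-2h\ge\eta\epsilon/2$ and $0\le U_{ij}\le\eta^{-2}\le M^2$.

For $j\notin L$, the estimate is unbiased and has second moment at most $2/h$. For $j\in L$, the three random factors of $\hat\ell(j)$ use disjoint sets of rewards, so they are independent given $i_t$ and $z$. Hence $\mathbb E\hat\ell(j)^2\le4M^8$, which proves (c). The same independence gives $\mathbb E\hat\ell(j)=\ell(j)u_j$, where
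$$u_j=\sum_{\substack{i\in S_j\setminus\{j\}\\ i\text{ usable}}}p(i)\int_JP(\mu_i-z)P(\mu_j-z)\,\mathbb EU_{ij}(z)\,dz.\tag{6}$$

**Step 2: a noiseless version.** For $i,j\in L$, define
$$m_i(z)=\sum_{l\in S_i}p(l)\kappa(\mu_l-z),\qquad D_i(z)=m_i(z)+\frac{\eta q_i}\epsilon,$$
$$v_j=\sum_{\substack{i\in S_j\\ i\text{ usable}}}p(i)\int_{|z-\mu_i|<\epsilon/2}\frac{\kappa(\mu_i-z)\kappa(\mu_j-z)}{D_i(z)}\,dz.$$
The set $L(z)=\{i\in L:|\mu_i-z|<\epsilon/2\}$ is a clique. So each $i\in L(z)$ has $D_i(z)\ge\sum_{l\in L(z)}p(l)\kappa(\mu_l-z)$, and therefore
$$\sum_{i\in L(z)}\frac{p(i)\kappa(\mu_i-z)}{D_i(z)}\le1.\tag{7}$$
In particular, $v_j\le\int\kappa=1$.

Next, $i\in S_j$ if and only if $j\in S_i$. Exchanging the sums gives
$$\sum_{j\in L}p(j)v_j=\sum_{i\text{ usable}}p(i)\int_{|z-\mu_i|<\epsilon/2}\kappa(\mu_i-z)\Big(1-\frac{\eta q_i}{\epsilon D_i(z)}\Big)dz.$$
This falls short of $p(L)$ for three reasons.

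- *Unusable arms.* Cover $[0,1]$ by at most $2/\epsilon$ half-open intervals of length $\epsilon$. An interval containing the mean of an unusable light arm carries light mass below $\eta\epsilon$. The loss is at most $2\eta$.
- *The tails of $\kappa$.* By (5), the loss is at most $18\eta$.
- *The subtracted term.* For $i\in L(z)$ we have $q_i\le q(z):=p(\{l:|\mu_l-z|<3\epsilon/2\})$. By (7), the loss is at most $(\eta/\epsilon)\int q(z)\,dz=3\eta$.

Thus
$$v_j\le1,\qquad\sum_{j\in L}p(j)(1-v_j)\le23\eta.\tag{8}$$

**Step 3: comparing $u_j$ with $v_j$.** Fix a usable $i\in S_j\setminus\{j\}$. The mean of $\hat x_{ij}$ is within $\epsilon$ of $\mu_i$, and its variance is at most $h/(4p(S_{ij}))\le h/(2\eta\epsilon)$. Let $\mathcal E=\{|\hat x_{ij}-\mu_i|\ge3\epsilon/2\}$. Chebyshev's inequality gives
$$\mathbb P(\mathcal E)\le\frac{2h}{\eta\epsilon^3}\le2M^{-12}.$$
We split the integral in (6) into three regions.

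*Case 1: $|z-\mu_i|\ge7\epsilon/2$.* Here $U_{ij}(z)=0$ outside $\mathcal E$. The integrand is at most $2M^{-8}$ in absolute value, so this region contributes at most $4M^{-8}$ in absolute value.

In the other two regions, $|\mu_l-z|<5\epsilon$ for all $l\in S_i$. There we may replace $P$ by $\kappa$.

*Case 2: $\epsilon/2\le|z-\mu_i|<7\epsilon/2$.* By (5) and $U_{ij}\le\epsilon/(\eta q_i)$, the integrand lies between $0$ and $2\eta\,\kappa(\mu_j-z)/q_i$. By Proposition 1, this region contributes at most
$$2\eta\sum_{i\in S_j}\frac{p(i)}{q_i}\le4\eta.$$

*Case 3: $|z-\mu_i|<\epsilon/2$.* The indicator in $U_{ij}(z)$ equals one outside $\mathcal E$. The mean of $\hat m_{ij}(z)$ differs from $m_i(z)$ by at most $2hM$, and its variance is at most $hM^2$. So $\mathbb E|\hat m_{ij}(z)-m_i(z)|\le3M^{-7}$.

The map $x\mapsto1/(x_++\eta q_i/\epsilon)$ is $M^4$-Lipschitz and bounded by $M^2$. Hence
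$$|\mathbb EU_{ij}(z)-1/D_i(z)|\le3M^{-3}+2M^{-10}\le4M^{-3}.$$
Replacing $\mathbb EU_{ij}$ by $1/D_i$ in this region changes (6) by at most $4\epsilon/M$.

After this replacement, Case 3 gives exactly $v_j$ without its possible term $i=j$. That term is at most $hM^3$. Altogether,
$$|u_j-v_j|\le4\eta+4M^{-8}+4\epsilon/M+M^{-13}\le5\eta.\tag{9}$$
Since $0\le\ell(j)\le1$, (8) and (9) give (a) with error $5\eta$ and (b) with error $28\eta$. ∎

### B.4 Proof of Theorem 3

Let $c=1/(192\cdot300)$. The choice of $d$ gives
$$e^{-d/300}\le e^{1/300}\,T^{-c/\Lambda}.\tag{10}$$
If $d=0$, the claim follows from (10) and $R_T\le T$.

Otherwise $3\le n\le3d\le\log T$, so $4n^2/\epsilon\le0.4\,e^{2\Lambda}$. Therefore
$$M\le6(0.4)^ne^{2n\Lambda}\le e^{6d\Lambda}\le T^{1/32}.$$
Lemmas 2 and 3, together with (10), now give
$$R_T\le56\,e^{-d/300}T+5M^8\sqrt{T\log K}\le57\,T^{1-c/\Lambda}+5\,T^{3/4}\sqrt{\log K}.\qquad∎$$
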